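# An Elementary Recoverability Proof for Quantized Radio Map Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *spectrum cartography* (SC), a fusion center reconstructs a space–frequency power map from the reports of a few sensors. Timilsina, Shrestha and Fu bounded the error of *maximum likelihood estimation* (MLE) from quantized reports, under a *block-term tensor decomposition* (BTD) model and a *deep generative model* (DGM). Their argument passes through Rademacher complexity, contraction, Dudley's integral, and the Kullback–Leibler and Hellinger divergences. This work gives a self-contained proof that uses none of these. A scalar Gaussian inequality bounds the loss below by a quadratic. The BTD guarantee then follows by completing a square, and the DGM guarantee by using one finite cover. Both are obtained with the original constants or smaller ones. The DGM guarantee involves two parameter conventions left implicit in the original proof. We state them, give a bound that holds without them, and show that the one concerning scale cannot be dropped.

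**Index Terms.** Radio map estimation, spectrum cartography, Gaussian quantization, recoverability, strong convexity.

## I. Introduction

The task of SC is to estimate received power over space and frequency from sparsely placed sensors. The problem is underdetermined, so guarantees rely on a model of the map. For real-valued reports, guarantees were obtained under the BTD model in [2] and under DGMs in [3]. The work [1] extended both to dithered and quantized reports.

The analysis in [1] follows the literature on one-bit and categorical completion [4]–[6]. It was later reused for untrained neural priors [7]. The more recent work [8] studies posterior sampling, which is a different estimator. We know of no other proof of the guarantees in [1].

**Challenges.** The proof in [1] bounds a Kullback–Leibler divergence by a Rademacher complexity. It then applies contraction and Dudley's integral, and returns to the squared error through the Hellinger distance. A shorter proof must keep the factor $1/K$ in the complexity term, although the $K$ readings of a sensor share one random location. It must also allow modeling error and retain the original quantizer constants.

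**Contributions.** This work reproves Theorems 1 and 2 of [1].

- **A Quadratic Lower Bound.** We show that the quantizer constant $\mathsf F$ of [1] controls the curvature of the loss for every quantizer output. The squared error thus appears directly, and no divergence is needed.
- **Recoverability Analysis.** Under the BTD model, we use no covering number, and the complexity term of [1] disappears. Under the DGM, a cover at one scale suffices. The only imported results are Hoeffding's lemma, McDiarmid's inequality and the volume bound for covering a ball.

**Notation.** For a tensor $\underline X\in\mathbb R^{I\times J\times K}$ and a location $\omega=(i,j)$, the fiber $\underline X(i,j,:)$ is written $\underline X_\omega$. A bar denotes an average over locations: $\bar w=\frac1{IJ}\sum_\omega w_\omega$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\circ$ is the outer product, and $[I]=\{1,\dots,I\}$. Dots denote derivatives. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

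## II. Background

### A. Problem Setup

Both model sets $\mathcal X$ in [1] consist of the tensors
$$\underline X=\sum_{r=1}^R S_r\circ c_r,\qquad c_r\ge0,\quad\|c_r\|\le\kappa .$$
They differ in the admissible $S_r\in\mathbb R^{I\times J}$.

- **BTD:** $S_r=A_rB_r^\top$, where $A_r\in\mathbb R^{I\times L}$ and $B_r\in\mathbb R^{J\times L}$ are nonnegative and have norm at most $\sqrt\beta$.
- **DGM:** $S_r=g(z_r)\ge0$ and $\|S_r\|\le\beta$, where $z_r\in\mathbb R^D$, $\|z_r\|\le q$, and $g$ is $P$-Lipschitz. This includes the networks of [1, Assumption 3].

As in the analysis of [1], the ground truth $\underline X^\natural$ and all members of $\mathcal X$ have entries in $[0,\alpha]$. Some $\widetilde{\underline X}\in\mathcal X$ satisfies $\|\widetilde{\underline X}-\underline X^\natural\|_\infty\le\nu$.

Let $h(x)=\log(x+a)$ with $a>0$. The quantizer has $Q\ge2$ bins, with boundaries $-\infty=b_0<\dots<b_Q=\infty$, and Gaussian dither of variance $\sigma^2$. On input $m$ it returns $\ell$ with probability
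$$f_\ell(m)=\Phi\Big(\frac{b_\ell-m}\sigma\Big)-\Phi\Big(\frac{b_{\ell-1}-m}\sigma\Big).$$
The locations $\Omega=(\omega_1,\dots,\omega_N)$ are drawn uniformly with replacement, as in [1, Appendix D]. Given $\Omega$, the readings $Y_{sk}$ are independent quantizer outputs with inputs $h(\underline X^\natural_{\omega_sk})$.

Put $\psi_\ell=-\log f_\ell$. The MLE $\underline X^\star$ is any minimizer over $\mathcal X$ of
$$\mathcal L(\underline X)=\sum_{s=1}^N\sum_{k=1}^K\psi_{Y_{sk}}\big(h(\underline X_{\omega_sk})\big),$$
and its error is $\mathrm{MSE}=\|\underline X^\star-\underline X^\natural\|^2/(IJK)$.

The constants $\mathsf U_\alpha,\mathsf L_\alpha,\mathsf F_\alpha$ of [1] are
$$\mathsf U=\sup_m\max_\ell\psi_\ell(m),\qquad \mathsf L=\sup_m\max_\ell|\dot\psi_\ell(m)|,\qquad \mathsf F=\inf_m\max_\ell\frac{\dot f_\ell(m)^2}{f_\ell(m)} .$$
Here $m$ ranges over $\mathcal H=[\log a,\log(\alpha+a)]$. Our upper bounds remain valid if a larger bounded interval is used. Finally,
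$$C_1=\frac{4(\alpha+a)^2}{\mathsf F},\qquad C_2=\frac{\mathsf L}a .$$

### B. Prior Works on Provable Quantized SC

Theorems 1 and 2 of [1] assert that, with probability at least $1-2\delta$,
$$\mathrm{MSE}\le\frac{8C_1C_2(1+\tau)}K\sqrt{\frac RN}+\mathsf UC_1\sqrt{\frac{\log(1/\delta)}{2N}}+\mathsf UC_1\sqrt{\frac{8\log(2/\delta)}N}+C_1C_2\nu .\tag{1}$$
For the BTD model, the value of $\tau\ge0$ will not matter. For the DGM,
$$\tau=3\sqrt{K\log x_1+D\log x_2},\qquad x_1=\tfrac32\sqrt R\,\kappa(\beta+\kappa),\quad x_2=3\sqrt R\,Pq(\beta+\kappa).\tag{2}$$

Two conventions are implicit in the proof of the DGM statement.

*1) Range of the covering formula.* Formula (2) comes from covering balls of radius $t\in\{\kappa,Pq\}$ in dimension $d$ by $(3t/\epsilon_0)^d$ balls of radius $\epsilon_0=1/(\sqrt R(\beta+\kappa))$. That count presupposes $\epsilon_0\le t$, which gives $x_1,x_2\ge3/2$. For smaller values, (2) need not even be real. **We replace any $x_i<3/2$ by $3/2$**, and make no claim about the unmodified formula in that case. Nothing changes when, for example, $\kappa\ge1$ and $Pq\ge1$.

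*2) Scale.* The offset $a$ is meant to be small: it is $10^{-6}$ or $10^{-15}$ in [1]. Moreover, [1, Appendix C] applies a lemma for nonnegative tensors to the constant tensor $1-a$, which requires $a\le1$. We allow every $a>0$ and track its effect.

### C. Challenges: The Hellinger Step

The proof in [1] quotes [5, Lemma 2], which states
$$\sum_\ell\Big(\sqrt{f_\ell(m)}-\sqrt{f_\ell(m')}\Big)^2\ge\frac{\mathsf F}4(m-m')^2 .$$
This does not hold for every quantizer. Space the boundaries $\sigma$ apart over a neighborhood of $\mathcal H$, and let $\sigma\to0$. Then $\mathsf F$ grows like $\sigma^{-2}$, whereas the left side is at most $2$. Lemma 1 below takes the place of this step.

## III. Proposed Approach

### A. Curvature of the Quantizer

Convexity of $\psi_\ell$ is classical [9]. We need a quantitative form.

**Lemma 1.** *Let $\mathcal J_j=\dot f_j(m)^2/f_j(m)$. For all real $m$ and all $j,\ell\in[Q]$,*
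$$\ddot\psi_\ell(m)\ge0.65\,\mathcal J_j,\qquad \mathcal J_j\le\frac1{2\sigma^2},\qquad\sum_j\mathcal J_j\le\frac1{\sigma^2}.$$

The proof is in Appendix A. Define
$$\mu=0.65\,\mathsf F,\qquad\gamma=\frac\alpha{\alpha+a},\qquad\Delta=\log\Big(1+\frac\alpha a\Big)\ge\gamma .$$
Each $\psi_\ell$ is $\mu$-strongly convex on $\mathcal H$, an interval of length $\Delta$. Since $f_1$ is decreasing, $0\le\dot\psi_1\le\mathsf L$ there. Together with the definitions, this gives
$$\mu\gamma\le\mu\Delta\le\mathsf L,\qquad C_1C_2\ge2\alpha,\qquad4\alpha^2=C_1\mathsf F\gamma^2 .\tag{3}$$

### B. The Quadratic Lower Bound

For a tensor $\underline X$ with entries in $[0,\alpha]$, let
$$u_\omega=h(\underline X_\omega)-h(\underline X^\natural_\omega),\qquad w_\omega=\frac{\|\underline X_\omega-\underline X^\natural_\omega\|^2}{C_1}.$$
On $[0,\alpha]$ we have $1/(\alpha+a)\le\dot h\le1/a$. Hence
$$w_\omega\le\tfrac{\mathsf F}4\|u_\omega\|^2,\qquad\mathrm{MSE}=\tfrac{C_1}K\,\bar w(\underline X^\star).\tag{4}$$

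Define the scores $\xi_{sk}=\dot\psi_{Y_{sk}}(h(\underline X^\natural_{\omega_sk}))$. Let $n_\omega$ count the visits to $\omega$, and let $\Xi_\omega=\sum_{s:\,\omega_s=\omega}\xi_s\in\mathbb R^K$. Strong convexity gives
$$N\bar w(\underline X)-\mathcal L(\underline X)+\mathcal L(\underline X^\natural)\le G(\underline X):=N\bar w-\sum_\omega\Big(\langle\Xi_\omega,u_\omega\rangle+\frac\mu2n_\omega\|u_\omega\|^2\Big).\tag{5}$$
Both guarantees will follow from a bound on the single number
$$\Gamma=\mathbb E\sup_{\underline X\in\mathcal X}G(\underline X).$$

**Remark 1.** Expanding a quantized likelihood into a score and a curvature term is the method of [10], [11], where the curvature is a separate constant. Using a negative quadratic term to control a finite maximum is the offset idea of [12]. The product cover in Appendix C is that of [1], [3]. What we add is Lemma 1, the use of Fact 1 below, and the treatment of random fibers in Appendix C.

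## IV. Recoverability Analysis

### A. Technical Preparations

We use three standard results.

- *Hoeffding's lemma* [13]. If $\mathbb E\xi=0$ and $|\xi|\le c$, then $\mathbb Ee^{t\xi}\le e^{t^2c^2/2}$ for all real $t$.
- *McDiarmid's inequality* [14]. Suppose that a function $Z$ of $N$ independent variables changes by at most $c$ when one variable changes. Then $Z\le\mathbb EZ+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
- *Volume bound* [15, Sec. 4.2]. A ball of radius $t$ in $\mathbb R^d$ can be covered by at most $(1+2t/\epsilon)^d$ closed balls of radius $\epsilon$.

Given $\Omega$, the scores are independent and bounded by $\mathsf L$. Each has mean $-\sum_\ell\dot f_\ell=0$ and variance $\sum_\ell\mathcal J_\ell\le\sigma^{-2}$. The counts $n_\omega$ are binomial. With $\eta_\omega=n_\omega-N/(IJ)$, we therefore have
$$\mathbb E\big[\|\Xi_\omega\|^2\mid\Omega\big]\le n_\omega K\min\{\mathsf L^2,\sigma^{-2}\},\qquad\mathbb E\eta=0,\qquad\mathbb E\|\eta\|^2\le N.\tag{6}$$

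The next observation accounts for the factor $1/K$ in (1).

**Fact 1.** *In both models, every $\underline X\in\mathcal X$ satisfies $\|\underline X_\omega\|\le\alpha$ for all $\omega$. In the BTD model, even $\|\underline X\|\le\alpha$ holds.*

*Proof.* We have $\|\underline X_\omega\|\le\kappa\sum_rS_r(\omega)$. The right side is an entry of the feasible tensor obtained by setting every $c_r=(\kappa,0,\dots,0)$, so it is at most $\alpha$. In the BTD model, $\|\underline X\|\le R\beta\kappa$. This is an entry of the feasible tensor whose factors have maximal norm and are supported on their first entries. ∎

By nonnegativity, any two such fibers, or any two BTD tensors, are within distance $\sqrt2\,\alpha$.

**Lemma 2.** *In both models, for $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathrm{MSE}\le\mathcal E+\mathsf UC_1\sqrt{\frac{2\log(1/\delta)}N}+C_1C_2\nu,\qquad\mathcal E=\min\Big\{\frac{\operatorname{diam}(\mathcal X)^2}{IJK},\frac{C_1\Gamma}{NK}\Big\}.$$

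The proof is in Appendix B.

### B. Recoverability Under the BTD Model

**Theorem 1.** *Under the BTD model, for $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathrm{MSE}\le\frac{3.44\,\mathsf UC_1}{\sqrt{NK}}+\mathsf UC_1\sqrt{\frac{2\log(1/\delta)}N}+C_1C_2\nu .\tag{7}$$
*Consequently, (1) holds with probability at least $1-2\delta$ for all parameter values, even with its first term deleted.*

The proof is in Appendix C. Neither convention of Sec. II-B is needed. The rank does not appear because $\alpha\ge R\beta\kappa$, so $C_1$ already accounts for the energy of the whole tensor. This reflects the constants of [1], and does not mean that low rank is unimportant in practice.

### C. Recoverability Under the DGM

**Theorem 2.** *Let $\rho=a\alpha/(a+\alpha)\le\min\{a,\alpha\}$, and let $\tau$ be as in Sec. II-B. Under the DGM, for $0<\delta<1$, with probability at least $1-\delta$,*
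$$\mathrm{MSE}\le\frac{(2\rho+3)\,C_1C_2\,\tau}K\sqrt{\frac RN}+\mathsf UC_1\sqrt{\frac{2\log(1/\delta)}N}+C_1C_2\nu .\tag{8}$$
*Consequently, (1) holds whenever $\rho\le5/2$. In particular, it holds for all $a\le1$ and all $\alpha$.*

The proof is in Appendix C. Some restriction on the scale is unavoidable in (1).

**Fact 2.** *There are DGM instances with $\nu=0$, $x_1,x_2\ge3/2$ and large $a=\alpha$ in which no estimator satisfies (1) for all ground truths.*

The example is given in Appendix D and is not used in the proofs of the theorems.

## V. Conclusion

The guarantees for quantized SC follow from the curvature of the Gaussian quantizer's loss. Once the loss is replaced by a quadratic, one concentration inequality reduces both guarantees to one expectation. That expectation is bounded by completing a square for the BTD model, and by one finite cover for the DGM.

## Appendix A: Proof of Lemma 1

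By translation and scaling, assume $m=0$ and $\sigma=1$. Let $\mathcal B_j$ be the $j$th bin. Then $\dot f_j=\int_{\mathcal B_j}z\varphi$, so Cauchy–Schwarz gives $\mathcal J_j\le\int_{\mathcal B_j}z^2\varphi$. Summing yields $\sum_j\mathcal J_j\le1$. Also, $|\dot f_j|$ is at most the integral of $|z|\varphi$ over either the positive or the negative part of $\mathcal B_j$. Cauchy–Schwarz on that part gives $\mathcal J_j\le1/2$.

Write $\mathcal B_\ell=(b,b']$ and $f=f_\ell$. Let $z_0=\dot f/f$, the Gaussian mean conditional on this bin. Differentiation gives
$$\ddot\psi_\ell=z_0^2+\frac{b'\varphi(b')-b\varphi(b)}f=\frac{(z_0-b)\varphi(b)+(b'-z_0)\varphi(b')}f,\tag{9}$$
where terms at infinite endpoints vanish.

A nonnegative random variable with density at most $c$ has mean at least $\int_0^{1/c}(1-cx)\,dx=1/(2c)$. Apply this to the distance of the conditioned Gaussian from a finite endpoint $p$ of the bin. The last expression in (9) then gives
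$$\ddot\psi_\ell\ge\frac{|z_0-p|\,\varphi(p)}f\ge\frac{\varphi(p)}{2\sup_{\mathcal B_\ell}\varphi}.\tag{10}$$

If $0\notin(b,b')$, take the endpoint nearest to $0$. Then (10) gives $\ddot\psi_\ell\ge1/2\ge\mathcal J_j$.

Otherwise, let $t=\min\{-b,b'\}$, which is finite since $Q\ge2$. The middle expression in (9) gives $\ddot\psi_\ell\ge z_0^2\ge\mathcal J_\ell$ and $\ddot\psi_\ell\ge t\varphi(t)$. Inequality (10) gives $\ddot\psi_\ell\ge\sqrt{\pi/2}\,\varphi(t)$. Every other bin lies in $[t,\infty)$ or in $(-\infty,-t]$. So for $j\ne\ell$,
$$\mathcal J_j^2\le\Big(\int_t^\infty z^2\varphi\Big)^2\le\int_t^\infty z\varphi\int_t^\infty z^3\varphi=(t^2+2)\varphi(t)^2\le\Big(1+\frac4\pi\Big)\ddot\psi_\ell^{\,2}.$$
Since $(1+4/\pi)^{-1/2}>0.65$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Let $Z$ be the supremum over $\mathcal X$ of the left side of (5), so that $\mathbb EZ\le\Gamma$. Each $\psi_\ell(h(\cdot))$ is $C_2$-Lipschitz on $[0,\alpha]$. Thus
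$$\mathcal L(\underline X^\star)\le\mathcal L(\widetilde{\underline X})\le\mathcal L(\underline X^\natural)+NKC_2\nu,$$
and (4) gives
$$\mathrm{MSE}\le\frac{C_1Z}{NK}+C_1C_2\nu .$$
Each of the $N$ independent reports $(\omega_s,Y_s)$ contributes a number in $[-K\mathsf U,K\mathsf U]$ to $\mathcal L(\underline X)-\mathcal L(\underline X^\natural)$. By McDiarmid's inequality, $Z\le\Gamma+K\mathsf U\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$. This proves the bound with the second entry of the minimum.

For the first entry, use $(x^\star-x^\natural)^2\le(x^\star-\tilde x)^2+2\alpha\nu$ entrywise, together with $2\alpha\le C_1C_2$ from (3). ∎

## Appendix C: Proof of Theorems 1 and 2

It remains to bound $\mathcal E$. Both proofs use
$$\min\{x,y+z\}\le\sqrt{xy}+z\qquad(x,y,z\ge0).\tag{11}$$

### A. Proof of Theorem 1

Write $N\bar w=\sum_\omega(n_\omega-\eta_\omega)w_\omega$. Apply (4), note that $\mu/2-\mathsf F/4=0.075\,\mathsf F$, and complete the square in each $u_\omega$:
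$$G(\underline X)\le-\langle\eta,w(\underline X)\rangle+\sum_{\omega:\,n_\omega>0}\frac{\|\Xi_\omega\|^2}{0.3\,\mathsf F\,n_\omega}.$$

Put $t=\gamma/\sigma$. We have
$$C_1|w_\omega(\underline X)-w_\omega(0)|=|\langle\underline X_\omega,\underline X_\omega-2\underline X^\natural_\omega\rangle|\le2\alpha\sqrt K\,\|\underline X_\omega\|.$$
Fact 1, (3) and $\mathsf F\le1/(2\sigma^2)$ then give $\|w(\underline X)-w(0)\|\le t^2\sqrt K/4$. Since $\langle\eta,w(0)\rangle$ has mean zero, Cauchy–Schwarz and (6) yield
$$\Gamma\le\frac{10\,IJK}{3\,\mathsf F\sigma^2}+\frac{t^2}4\sqrt{NK}.$$
Also $\operatorname{diam}(\mathcal X)^2\le2\alpha^2=C_1\mathsf F\gamma^2/2$. By (11) and the arithmetic–geometric mean inequality,
$$\mathcal E\le\frac{C_1}{\sqrt{NK}}\Big(\sqrt{\tfrac53}\,t+\frac{t^2}4\Big)\le\frac{C_1}{\sqrt{NK}}\big(2.32+0.43\,t^2\big).$$

One endpoint of $\mathcal H$ is at distance at least $\Delta/2\ge\gamma/2$ from $b_1$. At that input, a bin on the other side of $b_1$ has probability at most $\Phi(-t/2)\le\frac12e^{-t^2/8}$. Hence $\mathsf U\ge\log2+t^2/8$, and so $2.32+0.43t^2\le3.44\,\mathsf U$. Lemma 2 now gives (7).

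To obtain (1), we may assume $\delta<1/2$ and apply (7) with $2\delta$. Since $3.44<\sqrt{(\log2)/2}+\sqrt{6\log4}$, Cauchy–Schwarz gives
$$3.44+\sqrt{2\log\tfrac1{2\delta}}\le\sqrt{\tfrac12\log\tfrac1\delta}+\sqrt{8\log\tfrac2\delta}.\qquad∎$$

### B. Proof of Theorem 2

*1) The cover.* Let $\epsilon_0=1/(\sqrt R(\beta+\kappa))$. Cover the range of each $c_r$ by balls of radius $\epsilon_0$, and that of each $z_r$ by balls of radius $\epsilon_0/P$. A choice of one ball per factor defines a compact cell of $\mathcal X$, whose diameter is at most $2R\epsilon_0(\beta+\kappa)=2\sqrt R$. By the volume bound, the number $M$ of nonempty cells satisfies
$$\log M\le RK\log\big(1+\tfrac43x_1\big)+RD\log\big(1+\tfrac23x_2\big)\le\frac{R\tau^2}3,$$
because $1+4x/3\le x^3$ for $x\ge3/2$. In cell $i$, fix a nonrandom point $\underline X^i$ that maximizes $\mathbb EG$ over the cell.

*2) Variation within a cell.* Let $\underline X$ lie in cell $i$, and write $u=u(\underline X)$ and $u'=u(\underline X^i)$. By the choice of $\underline X^i$,
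$$\begin{aligned}G(\underline X)-G(\underline X^i)&\le(G-\mathbb EG)(\underline X)-(G-\mathbb EG)(\underline X^i)\\&=\sum_\omega\Big\langle\Xi_\omega+\frac\mu2\eta_\omega(u_\omega+u'_\omega),\;u'_\omega-u_\omega\Big\rangle\\&\le\big(\|\Xi\|+\mathsf L\sqrt K\,\|\eta\|\big)\frac{2\sqrt R}a .\end{aligned}$$
The last line holds because the entries of $\frac\mu2(u+u')$ have magnitude at most $\mu\Delta\le\mathsf L$, and $h$ is $1/a$-Lipschitz. This bound is the same for all cells. By (6), its mean is at most $4C_2\sqrt{NKR}$.

*3) The chosen points.* Fix $\underline X\in\mathcal X$, and set $\lambda=\mathsf F/(20\mathsf L^2)$ and $\theta=1.2\lambda$. Since $\mu-\lambda\mathsf L^2=0.6\,\mathsf F$, Hoeffding's lemma and (4) give
$$\mathbb E\big[e^{\lambda G(\underline X)}\mid\Omega\big]\le\exp\Big(\lambda N\bar w-0.3\lambda\mathsf F\sum_s\|u_{\omega_s}\|^2\Big)\le\exp\Big(\lambda N\bar w-\theta\sum_sw_{\omega_s}\Big).\tag{12}$$

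Modeling error may make $w_\omega$ large, so we subtract the part common to all candidates. Let $v_\omega=\min_{\underline X'\in\mathcal X}w_\omega(\underline X')$ and $d_\omega=w_\omega-v_\omega\ge0$. By Fact 1 and the triangle inequality,
$$(\sqrt{w_\omega}-\sqrt{v_\omega})^2\le2\alpha^2/C_1=\mathsf F\gamma^2/2 .$$
Multiplying by $(\sqrt{w_\omega}+\sqrt{v_\omega})^2\le4w_\omega$ gives $d_\omega^2\le2\mathsf F\gamma^2w_\omega$. Moreover, (3) gives $\theta^2\mathsf F\gamma^2=0.072\,\lambda(\mathsf F\gamma/\mathsf L)^2\le0.2\lambda$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb Ee^{-\theta d_{\omega_s}}\le\exp\big(-\theta\bar d+0.2\lambda\bar w\big).\tag{13}$$

The variable $V=\theta\sum_s(v_{\omega_s}-\bar v)$ has mean zero and does not depend on $\underline X$. Adding it to the last exponent in (12) gives $-0.2\lambda N\bar w-\theta\sum_s(d_{\omega_s}-\bar d)$. So (13) and independence imply $\mathbb Ee^{\lambda G(\underline X)+V}\le1$. By Jensen's inequality,
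$$\lambda\,\mathbb E\max_iG(\underline X^i)\le\log\sum_i\mathbb Ee^{\lambda G(\underline X^i)+V}\le\log M .$$

*4) Conclusion.* The three steps give
$$\Gamma\le\frac{20\,\mathsf L^2R\tau^2}{3\,\mathsf F}+4C_2\sqrt{NKR}.$$
By Fact 1, $\operatorname{diam}(\mathcal X)^2/(IJ)\le2\alpha^2=C_1\mathsf F\gamma^2/2$. Using (11) and $\mathsf L\gamma=C_2\rho$, we obtain
$$\mathcal E\le\frac{C_1C_2}K\sqrt{\frac RN}\Big(\sqrt{\tfrac{10}3}\,\rho\tau+4\sqrt K\Big).$$
Since $\tau\ge3\sqrt{K\log(3/2)}\ge\frac43\sqrt K$, the bracket is at most $(2\rho+3)\tau$. Lemma 2 gives (8). When $\rho\le5/2$, comparing terms gives (1). ∎

## Appendix D: Proof of Fact 2

Take $R=J=K=1$ and $I=D=2N$. Let $g$ clip each coordinate to $[0,1]$, which is a one-layer network with $P=1$. Set $q=\beta=\sqrt{2N}$ and $\kappa=\alpha=a\ge1$, so that $\mathcal X=[0,a]^{2N}$. Use $Q=2$, $b_1=\log a$ and $\sigma=1$. Then $\mathsf U,\mathsf L,\mathsf F$ are absolute constants. For $\nu=0$ and $\delta=1/8$, the right side of (1) is
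$$O\big(a\sqrt{\log(2aN)}\big)+O\big(a^2/\sqrt N\big).$$
Choosing first $N$ and then $a$ large makes this smaller than $a^2/16$.

Now draw $\underline X^\natural$ uniformly from $\{0,a\}^{2N}$. At least $N$ entries are unobserved. Given the data and the estimate, each of them independently differs from its estimate by at least $a/2$ with probability at least $1/2$. Thus, with probability at least $1/2$, at least $N/2$ entries have such an error, and $\mathrm{MSE}\ge a^2/16$. By averaging, some fixed ground truth violates (1) with probability at least $1/2>2\delta$. ∎
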